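# Computational Complexity of Learning Linear Ranking Functions under Median-Preserving Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study ordinal regression from $\Re^n$ to $\{1,2,...,k\}$ when the conditional median of the label is a *linear ranking function* and the noise is otherwise arbitrary. For $k=2$, approaching the Bayes risk is known to be hard for statistical query algorithms. We show that having many ranks removes this obstacle. Suppose that the instances lie in the unit ball, that the parameters of the target are at most $2^L$ times the width of its narrowest rank, and that each rank has probability $O(1/k)$. Then an improper learner, running in time polynomial in $n$, $k$ and $L$, attains expected ranking loss within $O(L)$ of the Bayes risk. The loss itself ranges up to $k-1$.

We also prove a nearly matching lower bound. If $k$ is polynomial in $n$ and $3\le L/\log_2^3 n\le\min(k,\sqrt n)$, statistical query algorithms with polynomial resources suffer excess risk $\Omega(L/\log^3 n)$. For decision lists of non-parallel hyperplanes with $k=\Theta(\sqrt n)$ they suffer $\Omega(k)$, at a margin for which our bound for parallel hyperplanes is $O(\log^3 n)$.

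## 1 Introduction

A *linear ranking function* cuts $\Re^n$ into $k$ slabs by parallel hyperplanes and gives rank $r$ to the points of the $r$th slab. It is the basic model of *ordinal regression*, where predicting rank $h$ for label $y$ costs the *ranking loss* $|h-y|$ [4]. Nakamura [20] showed that these functions have graph dimension $\Theta(n+k)$, derived risk bounds for the ranking loss, and noted that linear programming fits noise-free data. For noisy data, those risk bounds do not come with an efficient algorithm.

The best predictor for the ranking loss is the conditional median of the label. So the weakest sense in which the model can be correct is that *the conditional median is a linear ranking function*. The noise may then depend on the instance in any other way. This is Lee's median model for ordered responses [18], which extends Manski's binary model [19].

The binary case is discouraging. If each label is wrong with probability at most $\eta<1/2$ (Massart noise), error $\eta+\epsilon$ is attainable in polynomial time [5]. But statistical query algorithms with polynomial resources cannot approach the Bayes error [6, 21]. For general multiclass linear classifiers, even random classification noise is hard [8].

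The known positive results assume more. The Isotron and its successors [16, 15] learn a conditional *mean* that is a monotone Lipschitz function of a linear score. Their agnostic versions give approximation guarantees or treat matching losses [11, 14], or assume Gaussian instances [23]. Regression under Massart noise is tractable when the link is known to be the identity or the ReLU, under conditions on the instances [9]. If the slabs are known to have equal widths, least absolute deviation regression comes within a constant of the Bayes risk. We know of no polynomial-time guarantee of near-optimal risk for unknown, uneven slabs under the median assumption alone.

In this paper, we give such a guarantee. We define the *roughness* $\Lambda$ of the target, which measures how many thresholds lie near a typical slab, relative to the width of that slab. Let $L$ be the logarithm of the ratio between the size of the parameters and the narrowest width. Our algorithm runs in time polynomial in $n$, $k$ and $L$, and its expected excess risk is at most $40\Lambda$ (Theorem 2). Its hypothesis need not be a linear ranking function.

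The roughness is $O(L)$ when every rank has probability $O(1/k)$, and it is $O(1)$ under every distribution when the slabs have comparable widths (Theorem 1). Thus, for balanced ranks, the excess risk is a vanishing fraction of the scale as soon as $k\gg L$. For small $k$ the bound is vacuous. As a consequence, median regression with an unknown monotone link is solvable to any accuracy when the median has bounded density, in time polynomial in the *logarithm* of the Lipschitz constant of the link (Corollary 2).

For statistical query algorithms, the bound $O(L)$ is optimal up to a factor $O(\log^3 n)$ in the range given in the abstract, even under Massart noise (Theorem 4). The same construction bears on the question that motivated [20], namely what is gained by using parallel hyperplanes rather than $k-1$ unrelated ones. The answer given there concerned sample size. We obtain a computational answer. With $\Theta(\sqrt n)$ balanced ranks and the same small margin, the efficiently attainable excess risk is $O(\log^3 n)$ for parallel hyperplanes, while statistical query algorithms suffer $\Omega(k)$ for decision lists (Corollary 3).

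Our algorithm uses several known ideas. It chooses forecasts by a minimax argument, as in calibration and defensive forecasting [10, 22], and its forecasts are intervals, as in [12]. Calibration was applied to single-index models for the mean in [11]. The matrix potential comes from the second-order perceptron [3]. Points of high leverage are scaled down as in [13], which plays the role of the outlier removal of [1]. The new ingredients are an inequality that converts interval forecasts into ranking loss (Lemma 2), its combination with a maximal inequality for the thresholds, and the rule that a matrix grows only when the label falls inside the forecast interval.

Section 2 defines the problem, and Section 3 bounds the roughness. Section 4 gives the algorithm and its risk bounds, and Section 5 proves the lower bounds. Section 6 lists what remains open.

## 2 Linear Ranking Functions and Median-Preserving Noise

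Let $K=\{1,2,...,k\}$ with $k\ge2$. Let $\mathcal D$ be a distribution of pairs $(\mathbf x,y)\in\Re^n\times K$ with $\|\mathbf x\|\le1$. A *linear ranking function* $f$ is given by $\mathbf w\in\Re^n$ and thresholds $b_1\le\cdots\le b_{k-1}$ through

$$f(\mathbf x)=r\iff b_{r-1}\le\mathbf w\cdot\mathbf x<b_r .$$

Since the instances are bounded, we take $b_0$ and $b_k$ finite, with $b_0\le\mathbf w\cdot\mathbf x<b_k$ almost surely. The *width* of rank $r$ is $W_r=b_r-b_{r-1}$.

As in [20], LR is the class of these functions. The class $\mathrm{DL}_{\mathcal L}$ consists of the decision lists that output the least $r<k$ with $\mathbf w_r\cdot\mathbf x<b_r$, or $k$ if there is none. A function of either class has *margin* $\gamma$ if $\mathbf x$ is almost surely at distance at least $\gamma$ from each of its $k-1$ hyperplanes.

The *risk* of a hypothesis $h$ is $R(h)=E|h(\mathbf x)-y|$. We say that $\mathcal D$ has *median* $f$ if, for almost every $\mathbf x$,

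$$\Pr(y\ge f(\mathbf x)\mid\mathbf x)\ge\tfrac12\quad\text{and}\quad\Pr(y\le f(\mathbf x)\mid\mathbf x)\ge\tfrac12. \tag{1}$$

Equivalently, $f$ minimizes $R$ among all functions. We call $R(h)-R(f)$ the *excess risk* of $h$.

A representation of $f\in\mathrm{LR}$ has *precision* $L$, a positive integer, if

$$W_r\ge1\ \text{ for all } r\in K\qquad\text{and}\qquad \|\mathbf w\|,\ |b_0|,\ |b_k|\le2^L .$$

The learner is given $L$. No margin is required, and instances may lie on the hyperplanes. Still, a margin implies bounded precision, and so does a bound on the length of the inputs.

**Proposition 1** *Let $f\in\mathrm{LR}$.*

1. *If $f$ has margin $\gamma\le1$, it has a representation of precision $\lceil\log_2(4k/\gamma)\rceil$.*
2. *If the instances are integer vectors with entries in $[-2^p,2^p]$, divided by $2^pn$, it has a representation of precision $O(n(p+\log 2n)+\log k)$.*

(Proof) 1. Take $\|\mathbf w\|=1$, and move every threshold outside $[-2,2]$ to the nearer endpoint. Add $r\gamma/k$ to $b_r$, and put $b_0=-3$ and $b_k=4$. No rank changes, and all widths are at least $\gamma/k$. Multiply all parameters by $k/\gamma$.

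2. Work with the integer vectors. Consider the inequalities $\mathbf w\cdot(\mathbf x-\mathbf x')\ge1$ over all pairs with $f(\mathbf x)>f(\mathbf x')$. This system is feasible, so by Cramer's rule it has an integer solution with entries of absolute value at most $n!\,2^{(p+1)n}$. Multiply this solution by $k$, so that scores of different ranks differ by at least $k$.

Let $c_r$ be the largest score of a point of rank at most $r$. If there is no such point, let $c_r$ be the smallest score minus $k$. The thresholds $b_r=c_r+r$, for $0\le r\le k$, represent $f$ with widths at least 1. Finally, multiply $\mathbf w$ by $2^pn$. $\square$

## 3 Roughness of LR

Fix a representation of $f$ with positive widths. A *window* is a set of consecutive ranks $I=\{i,i+1,...,j\}\subseteq K$. There are at most $k^2$ windows. The width and the center of $I$ are

$$W_I=b_j-b_{i-1},\qquad m_I=(b_{i-1}+b_j)/2 .$$

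Let $\nu(m,d)$ be the number of $r\in\{1,...,k-1\}$ with $|b_r-m|\le d$. Define

$$\lambda_I=\sup_{a\ge1}\frac{\nu(m_I,aW_I)}{a}.$$

Note that $1\le\lambda_I\le k$. For $I=\{r\}$ we write $m_r$ and $\lambda_r$. The *roughness* of $f$ under $\mathcal D$ is

$$\Lambda=E\,\lambda_{f(\mathbf x)} .$$

A single $\lambda_r$ can be of order $k$, as when a wide rank is adjacent to many narrow ones. The next theorem limits how often this can happen. Its proof is the covering argument for the Hardy–Littlewood maximal inequality. Let $W_{\min}$, $W_{\max}$ and $\overline W$ be the minimum, maximum and average of $W_1,...,W_k$.

**Theorem 1** *Let $\mu=\max_r\Pr(f(\mathbf x)=r)$. Then*

$$\Lambda\le3\,\frac{W_{\max}}{W_{\min}}\qquad\text{and}\qquad\Lambda\le4\mu k\left(1+\ln\frac{\overline W}{W_{\min}}\right).$$

(Proof) Since $\nu(m,d)\le 2d/W_{\min}+1$, we have $\lambda_r\le3W_r/W_{\min}$. This gives the first bound.

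For $\theta>0$, let $F(\theta)$ be the total width of the ranks $r$ with $\lambda_r/W_r>\theta$. For each such rank there is $d\ge W_r$ with $\nu(m_r,d)>\theta d$. Hence $[b_{r-1},b_r]$ lies in an interval whose length is at most $2/\theta$ times the number of thresholds in it.

Take a minimal subfamily of these intervals with the same union. It covers no point more than twice, so $F(\theta)\le4k/\theta$. Also $F(\theta)\le k\overline W$, and $F(\theta)=0$ for $\theta\ge4/W_{\min}$. Therefore

$$\sum_{r=1}^k\lambda_r=\int_0^\infty F(\theta)\,d\theta\le\int_0^{4/\overline W}k\overline W\,d\theta+\int_{4/\overline W}^{4/W_{\min}}\frac{4k}{\theta}\,d\theta=4k\left(1+\ln\frac{\overline W}{W_{\min}}\right).$$

The second bound follows from $\Lambda\le\mu\sum_r\lambda_r$. $\square$

At precision $L$ we have $\overline W/W_{\min}\le2^L$, and so

$$\Lambda\le4\mu k(L+1). \tag{2}$$

## 4 Risk Bounds on Learning LR in Polynomial Time

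Throughout this section, $\mathcal D$ has median $f\in\mathrm{LR}$, represented with precision $L$. Put $\tilde{\mathbf x}=(\mathbf x,1)$ and $\mathbf u_I=(\mathbf w,-m_I)/W_I$. Then

$$\mathbf u_I\cdot\tilde{\mathbf x}=\frac{\mathbf w\cdot\mathbf x-m_I}{W_I},\qquad\|\tilde{\mathbf x}\|^2\le2,\qquad\|\mathbf u_I\|^2\le2\cdot4^L .$$

The vectors $\mathbf u_I$ appear only in the analysis.

### 4.1 Windows and Tests

A *test* on the window $I=\{i,...,j\}$ is a function $s:K\to\{-1,0,1\}$ such that

- $s(y)=-1$ for $y<i$, $s(y)=0$ for $i<y<j$, and $s(y)=1$ for $y>j$;
- $s(i)\le0\le s(j)$ if $i<j$.

Each window has at most four tests. The first lemma says that every label distribution can be balanced by the tests of one window.

**Lemma 1** *For every distribution of $y\in K$, there are a window $I$ and a random test $s$ on $I$, independent of $y$, such that $E\,s(y)=0$ and $\Pr(s(y)=0)=1/k$.*

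(Proof) Let $\xi$ be uniform on $(0,1)$ and independent of $y$. The variable $y-\xi$ has a continuous distribution on $(0,k)$. Choose $q<q'$ with

$$\Pr(y-\xi<q)=\Pr(y-\xi>q')=(1-1/k)/2 .$$

Let $s(y)$ be $-1$ if $y-\xi<q$, be $1$ if $y-\xi>q'$, and be $0$ otherwise. For every value of $\xi$, this is a test on $\{\lceil q\rceil,...,\lceil q'\rceil\}$. $\square$

The next lemma is the only step of the upper bound that uses the median assumption.

**Lemma 2** *Fix $\mathbf x$ satisfying (1), a window $I=\{i,...,j\}$ and a test $s$ on $I$. Conditionally on $\mathbf x$, let*

$$e=E|i-y|-E|f(\mathbf x)-y|,\qquad\sigma=E\,s(y),\qquad\rho=\Pr(s(y)=0),$$

*and let $\tau=\mathbf u_I\cdot\tilde{\mathbf x}$. Then*

$$e\le4\lambda_I\left(\sigma\tau-\tfrac12\rho|\tau|\right)+5k\rho+18\lambda_{f(\mathbf x)} .$$

(Proof) Write $f$ for $f(\mathbf x)$, and put $g=\sigma\tau-\rho|\tau|/2$. Let $s_r(y)$ be $1$ if $y>r$ and $-1$ otherwise.

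If $f\ge i$, then $e=\sum_{r=i}^{f-1}E\,s_r(y)$, and $s_r\le s+\mathbf 1[s=0]$ for $r\ge i$. If $f<i$, then $e=-\sum_{r=f}^{i-1}E\,s_r(y)$, and $s_r\ge s$ for $r<i$. In both cases $e\le|f-i|(|\sigma|+\rho)$.

The $|f-i|$ thresholds between ranks $i$ and $f$ lie within distance $\max(1,|\tau|)W_I$ of $m_I$. Thus $|f-i|\le\lambda_I\max(1,|\tau|)$, and

$$e\le\lambda_I|\sigma|\max(1,|\tau|)+k\rho. \tag{3}$$

We distinguish three cases, using the identities

$$\sigma=2\Pr(s(y)=1)-1+\rho=1-2\Pr(s(y)=-1)-\rho. \tag{4}$$

*Case 1: $f\notin I$.* If $f>j$, then $\tau\ge1/2$, and $\sigma\ge\rho$ by (1) and (4). If $f<i$, then likewise $\tau\le-1/2$ and $\sigma\le-\rho$. Hence

$$4g\ge2|\sigma||\tau|\ge|\sigma|\max(1,|\tau|),$$

and (3) gives the claim.

In the other two cases $f\in I$. Then $|\tau|\le1/2$, so $|\sigma|-4g\le3|\sigma|+\rho$, and (3) reads

$$e\le4\lambda_Ig+\lambda_I(|\sigma|-4g)+k\rho .$$

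*Case 2: $f\in I$ and $W_f\ge W_I/4$.* Since $|\sigma|+\rho\le1$, we have $|\sigma|-4g\le3$. For $a\ge1$, the interval of radius $aW_I$ about $m_I$ lies in the interval of radius $6aW_f$ about $m_f$. Thus $\lambda_I\le6\lambda_f$, and the claim follows.

*Case 3: $f\in I$ and $W_f<W_I/4$.* Here $i<j$. It suffices to show $|\sigma|-4g\le4\rho$, which is clear if $|\sigma|\le\rho$.

If $f>i$, then $s(y)=-1$ implies $y<f$, so $\sigma\ge-\rho$ by (1) and (4). Similarly, $\sigma\le\rho$ if $f<j$. Hence $|\sigma|>\rho$ requires either $f=j$ and $\sigma>0$, or $f=i$ and $\sigma<0$. We have $\tau>1/4$ in the first situation and $\tau<-1/4$ in the second. In both, $4g\ge|\sigma|-\rho$. $\square$

### 4.2 Forecasters

Let $(\mathbf x_1,y_1),...,(\mathbf x_T,y_T)$ be an i.i.d. sample from $\mathcal D$. In round $t$, a *forecaster* sees $\mathbf x_t$ and the earlier examples. It chooses a probability distribution $\pi_t$ on the pairs $(I,s)$, where $s$ is a test on $I$. It also chooses a weight $\omega_{t,I}\in(0,1]$ for each window. After $y_t$ is revealed, put

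$$P_{t,I}=\sum_s\pi_t(I,s),\qquad S_{t,I}=\sum_s\pi_t(I,s)\,s(y_t),\qquad Z_{t,I}=\sum_s\pi_t(I,s)\,\mathbf 1[s(y_t)=0].$$

Define the totals

$$\mathbf G_I=\sum_t\omega_{t,I}S_{t,I}\,\tilde{\mathbf x}_t,\qquad Y_I=\sum_t\omega_{t,I}Z_{t,I}\,|\mathbf u_I\cdot\tilde{\mathbf x}_t|,$$

$$Z=\sum_{t,I}Z_{t,I},\qquad C=\sum_{t,I}P_{t,I}\,\mathbf 1[\omega_{t,I}<1].$$

Let $\pi_t^{\mathbf x}$ be the distribution that would have been chosen in round $t$ had $\mathbf x_t$ been $\mathbf x$. The *hypothesis of the forecaster* is the function $h$ that maps $\mathbf x$ to a nearest integer to

$$\frac1T\sum_{t}\sum_{I,s}\pi_t^{\mathbf x}(I,s)\,\min I .$$

**Lemma 3** *For every forecaster,*

$$E\,R(h)-R(f)\le18\Lambda+\frac12+\frac1T\,E\left[4\sum_I\lambda_I\left(\mathbf u_I\cdot\mathbf G_I-\tfrac12Y_I\right)+5kZ+kC\right].$$

(Proof) Rounding costs at most $1/2$, the loss is convex, and $(\mathbf x_t,y_t)$ is independent of the earlier examples. Hence

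$$E\,R(h)-R(f)\le\frac12+\frac1T\sum_tE\sum_{I,s}\pi_t(I,s)\,e,$$

where $e$ is the quantity of Lemma 2 for $\mathbf x_t$ and $I$. Since $e\le k$, that lemma gives, for every $\omega\in(0,1]$,

$$e\le\omega e+k\,\mathbf 1[\omega<1]\le4\lambda_I\,\omega\left(\sigma\tau-\tfrac12\rho|\tau|\right)+5k\rho+18\lambda_{f(\mathbf x_t)}+k\,\mathbf 1[\omega<1].$$

Take $\omega=\omega_{t,I}$. Both $\pi_t$ and $\omega_{t,I}$ are chosen before $y_t$ is seen. So, inside the expectation, $\sigma$ may be replaced by $s(y_t)$ and $\rho$ by $\mathbf 1[s(y_t)=0]$. Summing proves the claim. $\square$

### 4.3 The Learning Algorithm

Choose integers $T$ and $Q$ with

$$Q=\left\lceil4k^3(n+1)\ln(1+4^{L+1}T)\right\rceil,\qquad T\ge150kQ^2 .$$

Since $k\le2^{L+1}$, this is possible with $T=O(k^7n^2(L+\log n)^2)$. Put $\alpha=1/\sqrt{12Q}$.

For each window, the algorithm keeps the running sum $\mathbf G_I$ and a matrix $A_I$. Initially $\mathbf G_I=\mathbf 0$, and $A_I$ is the identity matrix of order $n+1$ divided by $2\cdot4^L$. Round $t$ has three steps.

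1. For each $I$, let $\omega_{t,I}$ be the largest number in $\{1,\frac12,\frac14,...\}$ for which
$$\ell_{t,I}:=\omega_{t,I}^2\,\tilde{\mathbf x}_t^{\top}A_I^{-1}\tilde{\mathbf x}_t\le\alpha^2 .$$

2. Find $\pi_t$ such that $\sum_{I,s}\pi_t(I,s)\,U_t(I,s;y)\le Q/T$ for every $y\in K$, where
$$U_t(I,s;y)=2s(y)\,\omega_{t,I}\,\tilde{\mathbf x}_t^{\top}A_I^{-1}\mathbf G_I+\bigl(1-k\,\mathbf 1[s(y)=0]\bigr)\left(2\ell_{t,I}-\frac QT\right).$$

3. Read $y_t$. For each $I$, add $\omega_{t,I}S_{t,I}\,\tilde{\mathbf x}_t$ to $\mathbf G_I$, and add $\omega_{t,I}^2Z_{t,I}\,\tilde{\mathbf x}_t\tilde{\mathbf x}_t^{\top}$ to $A_I$.

The output is the hypothesis of this forecaster.

Step 2 is always possible. By Lemma 1, against each distribution of $y$, some mixture of pairs $(I,s)$ makes the expectation of $U_t$ zero. By the minimax theorem, a single mixture makes it at most zero for all $y$.

**Lemma 4** *For every sequence of examples, after any number of rounds up to $T$,*

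$$\sum_I\mathbf G_I^{\top}A_I^{-1}\mathbf G_I+\sum_{t,I}P_{t,I}\ell_{t,I}+\frac{kQ}{T}Z\le3Q .$$

(Proof) The matrices only increase, and $S_{t,I}^2\le P_{t,I}$. So round $t$ increases $\mathbf G_I^{\top}A_I^{-1}\mathbf G_I$ by at most

$$2S_{t,I}\,\omega_{t,I}\,\tilde{\mathbf x}_t^{\top}A_I^{-1}\mathbf G_I+P_{t,I}\ell_{t,I},$$

where $A_I$ and $\mathbf G_I$ have their values before the update. Sum over $I$ and $t$, and use Step 2 with $y=y_t$. The left side of the claim is then at most

$$2Q+2k\sum_{t,I}Z_{t,I}\ell_{t,I}.$$

Round $t$ multiplies $\det A_I$ by $1+Z_{t,I}\ell_{t,I}$. Over all rounds, $A_I$ grows by at most $2T$ times the identity, so its determinant grows by a factor of at most $(1+4^{L+1}T)^{n+1}$. Since $a\le2\ln(1+a)$ for $a\in[0,1]$, every window satisfies

$$\sum_tZ_{t,I}\ell_{t,I}\le2(n+1)\ln(1+4^{L+1}T).$$

There are at most $k^2$ windows, so $2k\sum_{t,I}Z_{t,I}\ell_{t,I}\le Q$. $\square$

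**Lemma 5** *For every sequence of examples and every window, $\mathbf u_I\cdot\mathbf G_I-\frac12Y_I\le\frac1{2\alpha}$.*

(Proof) Let $N_t=(\mathbf u_I^{\top}A_I\mathbf u_I)^{1/2}$ after round $t$, so that $N_0\le1$. Let $a_t=\omega_{t,I}|\mathbf u_I\cdot\tilde{\mathbf x}_t|$. By Step 1 and the Cauchy–Schwarz inequality, $a_t\le\alpha N_{t-1}$. Hence

$$N_t^2=N_{t-1}^2+Z_{t,I}a_t^2\le(N_{t-1}+\alpha Z_{t,I}a_t)^2,$$

which gives $N_T\le1+\alpha Y_I$. By the Cauchy–Schwarz inequality and Lemma 4,

$$\mathbf u_I\cdot\mathbf G_I\le N_T\sqrt{3Q}\le\frac{1+\alpha Y_I}{2\alpha}.\qquad\square$$

**Theorem 2** *Suppose that $\|\mathbf x\|\le1$ and that $\mathcal D$ has median $f\in\mathrm{LR}$, with a representation of precision $L$ and roughness $\Lambda$. The algorithm uses $O(k^7n^2(L+\log n)^2)$ examples, and its hypothesis satisfies*

$$E\,R(h)\le R(f)+40\Lambda .$$

*Training and evaluation of $h$ take a number of arithmetic operations polynomial in $n$, $k$ and $L$. For rational instances, all numbers have length polynomial in these parameters and in the length of the instances.*

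(Proof) Lemma 4 gives $Z\le3T/k$. If $\omega_{t,I}<1$, then $\ell_{t,I}>\alpha^2/4=1/(48Q)$, so Lemma 4 also gives $C\le144Q^2$. By Lemma 5 and $Q\ge8k^3$,

$$4\sum_I\lambda_I\left(\mathbf u_I\cdot\mathbf G_I-\tfrac12Y_I\right)\le2k^3\sqrt{12Q}\le kQ^2 .$$

Lemma 3 and $\Lambda\ge1$ now yield

$$E\,R(h)-R(f)\le18\Lambda+\frac12+15+\frac{145kQ^2}{T}\le40\Lambda .$$

It remains to bound the running time. Step 1 halves each weight $O(L+\log T)$ times. In Step 2, the first term of $U_t$ has absolute value at most $2\alpha\sqrt{3Q}=1$, and the second also has absolute value at most 1. We round the payoffs to $O(\log T)$ bits, solve the resulting game by linear programming, and round the solution to a distribution with $O(\log T)$-bit entries. The slack $Q/T$ absorbs both rounding errors.

The entries of $\mathbf G_I$ and $A_I$ are then sums of at most $T$ products of short dyadic numbers and coordinates of instances, so they have polynomial length. To evaluate $h(\mathbf x)$, we repeat Steps 1 and 2 with each of the $T$ stored states. $\square$

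Theorem 1 and (2) give the following corollary.

**Corollary 1** *Under the assumptions of Theorem 2, the expected excess risk is at most $120\,W_{\max}/W_{\min}$. If $\Pr(f(\mathbf x)=r)\le\kappa/k$ for every rank $r$, it is also at most $160\kappa(L+1)$.*

**Remark 1** *The factor $Z_{t,I}$ in the update of $A_I$ is what makes the running time polynomial in $L$ rather than in $2^L$. Under (1), an instance whose score is very far from a window may still have its label on either side of the window with probability $1/2$. If such instances enlarged $A_I$, they would hide the informative ones. By Case 1 of Lemma 2, a distant instance passes through the zero of a test with probability at most $|\sigma|$. It therefore enlarges $A_I$ only in proportion to the signal that it carries.*

**Remark 2** *The excess risk is nonnegative, so it is at most $80\Lambda$ with probability at least $1/2$. Taking the best of $O(\log(2/\delta))$ runs on $O(k^2\log(2/\delta))$ further examples gives $81\Lambda$ with probability $1-\delta$.*

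**Remark 3** *Under Massart noise, where $\Pr(y=f(\mathbf x)\mid\mathbf x)\ge1-\eta>1/2$, we have $R(h)-R(f)\ge(1-2\eta)E|h(\mathbf x)-f(\mathbf x)|$. The algorithm then recovers the true rank with expected error at most $40\Lambda/(1-2\eta)$.*

### 4.4 A Dimension-Free Risk Bound

Margin-based bounds for ordinal regression were proposed as a further problem in [20]. A simpler forecaster gives a bound that does not involve $n$. By Proposition 1, margin $\gamma$ allows $2^L=O(k/\gamma)$ below.

**Theorem 3** *Under the assumptions of Theorem 2, expected excess risk at most $40\Lambda$ is attainable from $T=128k^44^L$ examples, with a number of arithmetic operations polynomial in $n$ and $T$.*

(Proof) Put all weights equal to 1, so that $C=0$. Use the payoff

$$2s(y)\,\tilde{\mathbf x}_t\cdot\mathbf G_I+k\,\mathbf 1[s(y)=0]-1 .$$

By Lemma 1 and the minimax theorem, we can find, as before, a $\pi_t$ whose expected payoff is at most 1 for every $y$. Round $t$ increases $\sum_I\|\mathbf G_I\|^2$ by at most $2\sum_IS_{t,I}\,\tilde{\mathbf x}_t\cdot\mathbf G_I+2$. Hence

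$$\sum_I\|\mathbf G_I\|^2+kZ\le4T .$$

It follows that $5kZ\le20T$ and $\sum_I\|\mathbf G_I\|\le2k\sqrt T$. The latter gives

$$4\sum_I\lambda_I\,\mathbf u_I\cdot\mathbf G_I\le8\sqrt2\,k^22^L\sqrt T=T .$$

Since $Y_I\ge0$, Lemma 3 bounds the expected excess risk by $18\Lambda+21.5\le40\Lambda$. $\square$

### 4.5 Risk Bounds for Real-Valued Labels

With real labels the learner chooses $k$, so the excess risk can be made arbitrarily small.

**Corollary 2** *Let $\|\mathbf x\|\le1$ and $y\in[0,1]$. Suppose that $g(\mathbf w\cdot\mathbf x)$ is a conditional median of $y$, for an unknown $\mathbf w$ with $\|\mathbf w\|\le1$ and an unknown nondecreasing $B$-Lipschitz function $g:[-1,1]\to[0,1]$, where $B\ge2$. Suppose also that $g(\mathbf w\cdot\mathbf x)$ has a density bounded by $\kappa$. Given $B$, $\kappa$ and $\epsilon\in(0,1)$, one can find $\hat h$ such that, in expectation over the sample,*

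$$E|\hat h(\mathbf x)-y|\le E|g(\mathbf w\cdot\mathbf x)-y|+\epsilon .$$

*The numbers of examples and arithmetic operations are polynomial in $n$, $\kappa$, $\log B$ and $1/\epsilon$.*

(Proof) Extend $g$ to $\Re$ with slope 1 outside $[-1,1]$. For $0\le r\le k$, let $b_r=\min\{\xi:g(\xi)\ge r/k\}$. Then $|b_r|\le2$ and $b_r-b_{r-1}\ge1/(kB)$. Multiplying the parameters by $kB$ gives a function $f\in\mathrm{LR}$ of precision $L=\lceil\log_2(2kB)\rceil$. Each of its ranks has probability at most $\kappa/k$.

Replace $y$ by the rank $\min(k,\lfloor ky\rfloor+1)$. Nondecreasing maps preserve medians, so the new labels have median $f$. Apply Corollary 1 and put $\hat h=(h-\frac12)/k$. Each number in $[0,1]$ is within $1/(2k)$ of the center of its bin. So the expected excess loss is at most

$$\frac{160\kappa(L+1)+3/2}{k}.$$

This is at most $\epsilon$ for some $k=O((\kappa/\epsilon)\log(\kappa B/\epsilon))$. $\square$

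## 5 Lower Bounds for LR and $\mathrm{DL}_{\mathcal L}$

A *statistical query algorithm* [17] accesses $\mathcal D$ only by asking for expectations of functions $\psi:\Re^n\times K\to[-1,1]$. Each answer may be wrong by up to a given *tolerance*.

We first build a hard binary problem, and then place copies of it at many scales. The binary problem follows the hidden-direction method of [7], as applied to label noise in [6, 21, 8]. We give a direct proof because we need to control the precision.

### 5.1 A Hard Binary Problem

Fix $\eta\in(0,1/2)$, and let $d$ be a sufficiently large integer. The following construction is classical in Markov's moment problem.

**Lemma 6** *There is a union $J\subseteq[-1,1]$ of disjoint closed intervals of positive length, with at most $d+2$ endpoints in all, such that $\phi=\mathbf 1_J-\eta\mathbf 1_{[-1,1]}$ satisfies $\int\phi(\xi)p(\xi)\,d\xi=0$ for every polynomial $p$ of degree less than $d$. In particular, $J$ has length $2\eta$.*

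(Proof) Over the monic polynomials $q$ of degree $d$, minimize

$$\int_{-1}^1\bigl((1-\eta)\max(q,0)+\eta\max(-q,0)\bigr)\,d\xi .$$

This function of the coefficients is coercive. It is differentiable because $q$ has finitely many zeros. At a minimizer, its derivative in the direction $p$ is $\int_{-1}^1(\mathbf 1[q>0]-\eta)\,p\,d\xi=0$. Let $J$ be the closure of $\{\xi\in(-1,1):q(\xi)>0\}$. $\square$

Let $m=\lceil17d\ln d\rceil$. There is a set $V$ of $d^d$ unit vectors in $\Re^m$ whose pairwise inner products have absolute value at most $1/2$. Indeed, a pair of random normalized sign vectors violates this with probability at most $2e^{-m/8}$, and $d^{2d}e^{-m/8}<1$.

Let $\mathbf z$ be a standard Gaussian vector in $\Re^m$, and put $\phi_{\mathbf v}=\phi(\mathbf v\cdot\mathbf z)$.

**Lemma 7** *For every $\chi:\Re^m\to[-1,1]$, at most $2d^{2d/7}$ vectors $\mathbf v\in V$ satisfy $|E\,\phi_{\mathbf v}\chi(\mathbf z)|>d^{-d/7}$.*

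(Proof) Take distinct $\mathbf v,\mathbf v'\in V$, with inner product $\beta$. The pair $(\mathbf v\cdot\mathbf z,\mathbf v'\cdot\mathbf z)$ has density

$$\frac1{2\pi\sqrt{1-\beta^2}}\exp\left(-\frac{\xi'^2}{2}-\frac{(\xi-\beta\xi')^2}{2(1-\beta^2)}\right).$$

For fixed $\xi'\in[-1,1]$, this is an entire function of $\xi$, bounded by $e^d$ on the circle $|\xi|=\sqrt d$. By Cauchy's estimates, on $[-1,1]$ it differs from its Taylor polynomial of degree $d-1$ by at most $2e^dd^{-d/2}$. Lemma 6 therefore gives

$$|E\,\phi_{\mathbf v}\phi_{\mathbf v'}|\le8e^dd^{-d/2}\le d^{-d/3}.$$

Suppose that $N$ vectors satisfy the inequality of the lemma. Add their functions $\phi_{\mathbf v}$ with the signs of their correlations with $\chi$. The Cauchy–Schwarz inequality gives

$$N^2d^{-2d/7}\le N+N^2d^{-d/3}.$$

Hence $N\le2d^{2d/7}$. $\square$

### 5.2 A Lower Bound for LR

**Theorem 4** *Fix $\eta\in(0,1/2)$ and $c\ge1$. Let $n$ be sufficiently large, let $k\le n^c$, and let $M$ be an integer with $1\le M\le\min(k/3,\sqrt n)$. There is a family of distributions on $\Re^n\times K$, with $\|\mathbf x\|\le1$, that has the following properties.*

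1. *Each member has a median $f\in\mathrm{LR}$ of precision at most $3M\log_2^3n$. Every rank of $f$ has probability at most $2/k$, and $\Pr(y=f(\mathbf x)\mid\mathbf x)\ge1-\eta$.*
2. *For every algorithm making at most $n^c$ statistical queries of tolerance $n^{-c}$, there are a member and a valid way of answering for which the excess risk is at least $\eta M/10$ with probability at least $9/10$.*

(Proof) *Parameters.* Let $\Psi(\mathbf z)$ be the vector of all monomials of degree at most $d+2$. Its dimension $n_0=\binom{m+d+2}{d+2}$ satisfies

$$2^d\le n_0\le e^{O(d\ln\ln d)}.$$

Take the largest $d$ with $n_0\le\sqrt n/2$. Then $d\le\log_2n$ and $\ln n=O(d\ln\ln d)$. So $n^c\le d^{d/8}$ for large $n$. Put $\Gamma=2^{d^3}$.

Let $q(\xi)=-\prod_a(\xi-a)$, where $a$ ranges over the endpoints of $J$. Then $q$ is positive exactly on the interior of $J$. For $\mathbf v\in V$, define $\mathbf a_{\mathbf v}$ by

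$$\mathbf a_{\mathbf v}\cdot\Psi(\mathbf z)=k\,d^{d(d+2)}\,q(\mathbf v\cdot\mathbf z).$$

Let $\mathcal E_{\mathbf v}$ be the event that $\|\mathbf z\|\le m$ and that $\mathbf v\cdot\mathbf z$ is farther than $d^{-d}$ from every endpoint of $J$. It fails with probability at most

$$2me^{-m/2}+2(d+2)d^{-d}\le d^{-d/2}.$$

On this event,

$$k<|\mathbf a_{\mathbf v}\cdot\Psi(\mathbf z)|<\Gamma,\qquad\|\Psi(\mathbf z)\|\le\Gamma,\qquad\|\mathbf a_{\mathbf v}\|\le\Gamma. \tag{5}$$

The lower bound follows from the product form of $q$. The upper bounds hold because all three quantities are $e^{O(d^2\ln d)}$.

*The distributions.* An instance consists of $M$ blocks of length $n_0$, numbered $0,...,M-1$, and one extra coordinate. It is padded with zeros to length $n$. The distribution $\mathcal D_{\mathbf v}$ produces examples of two kinds.

- With probability $2M/k$, draw a block number $j$ uniformly, and draw $\mathbf z$ conditioned on $\mathcal E_{\mathbf v}$. The instance has $\Psi(\mathbf z)$ in block $j$ and zeros elsewhere. The label is $r_j^+=k-M+1+j$ with probability $\eta+\phi_{\mathbf v}$, and is $r_j^-=M-j$ otherwise.
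- With the remaining probability, draw $r$ uniformly from $\{M+1,...,k-M\}$. The instance has $r-k$ in the extra coordinate and zeros elsewhere. The label is $r$.

*Property 1.* Let $\mathbf w$ have $\Gamma^j\mathbf a_{\mathbf v}$ in block $j$ and $1$ in the extra coordinate. Let

$$b_r=\begin{cases}-\Gamma^{M-r}&\text{if }0\le r<M\\ -k&\text{if }r=M\\ r-k+\frac12&\text{if }M<r<k-M\\ k&\text{if }r=k-M\\ \Gamma^{r-k+M}&\text{if }k-M<r\le k.\end{cases}$$

By (5), the resulting $f$ gives an instance of the first kind the rank $r_j^+$ if $\mathbf v\cdot\mathbf z\in J$, and $r_j^-$ otherwise. The label equals this rank surely if $|\mathbf v\cdot\mathbf z|\le1$, and with probability $1-\eta$ otherwise. Instances of the second kind have their correct labels. Every rank has probability at most $2/k$ and width at least 1.

Dividing the instances by $\Gamma$ puts them in the unit ball. After multiplying $\mathbf w$ by $\Gamma$, we have $\|\mathbf w\|,|b_0|,|b_k|\le\Gamma^{M+2}$. The precision is thus $(M+2)d^3\le3M\log_2^3n$.

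*Property 2.* Define $\mathcal D_0$ in the same way, but without conditioning and with $\phi_{\mathbf v}$ replaced by $0$. Fix the random bits of the algorithm, and answer its queries according to $\mathcal D_0$. This determines queries and a hypothesis $h$ that do not depend on $\mathbf v$.

Write $\mathbf x(j,\mathbf z)$ for an instance of the first kind. With each query $\psi$, associate

$$\chi(\mathbf z)=\frac1{2M}\sum_j\bigl(\psi(\mathbf x(j,\mathbf z),r_j^+)-\psi(\mathbf x(j,\mathbf z),r_j^-)\bigr)\in[-1,1].$$

Then

$$|E_{\mathcal D_{\mathbf v}}\psi-E_{\mathcal D_0}\psi|\le2|E\,\phi_{\mathbf v}\chi(\mathbf z)|+2d^{-d/2}. \tag{6}$$

Let $\theta_j(\mathbf z)$ be $(h(\mathbf x(j,\mathbf z))-r_j^-)/(r_j^+-r_j^-)$, clipped to $[0,1]$. Let $\theta$ be the average of the $\theta_j$.

Call $\mathbf v$ *hidden* if $|E\,\phi_{\mathbf v}\theta(\mathbf z)|\le d^{-d/7}$ and $|E\,\phi_{\mathbf v}\chi(\mathbf z)|\le d^{-d/7}$ for every query. By Lemma 7, all but $2(n^c+1)d^{2d/7}\le|V|/10$ vectors are hidden. For a hidden $\mathbf v$, the right side of (6) is at most $n^{-c}$. So all the answers are valid for $\mathcal D_{\mathbf v}$.

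It remains to bound the excess risk for a hidden $\mathbf v$. The conditional excess risk is nonnegative at every instance. Since $r_j^+-r_j^-\ge k/3$, at $\mathbf x(j,\mathbf z)$ it is at least

$$\frac k3\Bigl((1-\eta)\mathbf 1_J(\mathbf v\cdot\mathbf z)-\phi_{\mathbf v}\,\theta_j(\mathbf z)\Bigr).$$

Indeed, the bracket equals $(1-\eta)(1-\theta_j)$ on $J$, where the label is surely $r_j^+$. It equals $\eta\theta_j$ on $[-1,1]\setminus J$, where the label is surely $r_j^-$. Elsewhere it is zero.

The Gaussian density exceeds $0.24$ on $[-1,1]$, so $(1-\eta)\Pr(\mathbf v\cdot\mathbf z\in J)\ge0.24\eta$. Conditioning on $\mathcal E_{\mathbf v}$ changes the mean of the bracket by at most $d^{-d/2}$. Hence

$$R(h)-R(f)\ge\frac{2M}{k}\cdot\frac k3\left(0.24\eta-d^{-d/7}-d^{-d/2}\right)\ge\frac{\eta M}{10}.$$

By averaging, some $\mathbf v$ is hidden with probability at least $9/10$ over the random bits. For this $\mathbf v$, answer each query according to $\mathcal D_0$ whenever that answer is valid, and exactly otherwise. $\square$

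On this family, Corollary 1 gives excess risk $O(M\log^3n)$ in polynomial time. So the two bounds differ by a factor $O(\log^3n)$.

### 5.3 A Lower Bound for $\mathrm{DL}_{\mathcal L}$

With parallel hyperplanes, each further copy of the binary problem costs additional precision. A decision list holds the copies at no such cost.

**Corollary 3** *Fix $\eta\in(0,1/2)$ and $c\ge1$. Let $n$ be sufficiently large, and let $k=3\lfloor\sqrt n\rfloor$. Consider distributions with $\|\mathbf x\|\le1$ whose median $f$ has margin $2^{-3\log_2^3n}$ and takes each rank with probability at most $2/k$.*

1. *If $f\in\mathrm{LR}$, expected excess risk $O(\log^3n)$ is attainable with polynomially many examples and arithmetic operations.*
2. *If $f$ is only known to lie in $\mathrm{DL}_{\mathcal L}$, every algorithm making at most $n^c$ statistical queries of tolerance $n^{-c}$ has, in the worst case, excess risk at least $\eta k/30$ with probability at least $9/10$. This holds even under Massart noise of rate $\eta$.*

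(Proof) Part 1 follows from Proposition 1 and Corollary 1.

For Part 2, take $M=k/3$ in Theorem 4. Before the division by $\Gamma$, let $\mathbf x^{(j)}$ be block $j$ of an instance, and let $x^*$ be its extra coordinate. The target agrees almost surely with the decision list whose condition for rank $r<k$ is

$$\begin{cases}\mathbf a_{\mathbf v}\cdot\mathbf x^{(j)}<-\frac12&\text{if }r=r_j^-\\ x^*<r-k+\frac12&\text{if }M<r\le k-M\\ -\mathbf a_{\mathbf v}\cdot\mathbf x^{(j)}<-\frac12&\text{if }r=r_j^+.\end{cases}$$

On every instance, the two sides of each condition differ by at least $1/2$. By (5), the margin after the division is at least $1/(2\Gamma^2)\ge2^{-3\log_2^3n}$. $\square$

## 6 Concluding Remarks

When the conditional median is a linear ranking function of precision $L$ with balanced ranks, its risk can be approached to within $O(L)$ ranks in polynomial time, whatever the noise. For statistical query algorithms this is optimal up to a factor $O(\log^3n)$, in the range covered by Theorem 4. No such guarantee holds for those algorithms when the hyperplanes are not parallel.

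Three questions remain open. Our hypothesis is improper, and we do not know whether a member of LR with comparable risk can be found efficiently. Our sample size is quadratic in $n$ and a high power of $k$, far above what the risk bounds of [20] require of an unrestricted learner. Finally, the factor $\log^3n$ between our upper and lower bounds remains to be closed.

## References

[1] A. Blum, A. Frieze, R. Kannan and S. Vempala. A Polynomial-Time Algorithm for Learning Noisy Linear Threshold Functions. *Algorithmica* 22, 1998.

[2] A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour and S. Rudich. Weakly Learning DNF and Characterizing Statistical Query Learning Using Fourier Analysis. *STOC*, 1994. (The counting argument in Lemma 7 originates here.)

[3] N. Cesa-Bianchi, A. Conconi and C. Gentile. A Second-Order Perceptron Algorithm. *SIAM Journal on Computing* 34(3), 2005.

[4] K. Crammer and Y. Singer. Pranking with Ranking. *Advances in Neural Information Processing Systems* 14, 2002.

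[5] I. Diakonikolas, T. Gouleakis and C. Tzamos. Distribution-Independent PAC Learning of Halfspaces with Massart Noise. *NeurIPS*, 2019.

[6] I. Diakonikolas and D. M. Kane. Near-Optimal Statistical Query Hardness of Learning Halfspaces with Massart Noise. *COLT*, 2022.

[7] I. Diakonikolas, D. M. Kane and A. Stewart. Statistical Query Lower Bounds for Robust Estimation of High-Dimensional Gaussians and Gaussian Mixtures. *FOCS*, 2017.

[8] I. Diakonikolas, M. Ma, L. Ren and C. Tzamos. Statistical Query Hardness of Multiclass Linear Classification with Random Classification Noise. arXiv:2502.11413, 2025.

[9] I. Diakonikolas, J. Park and C. Tzamos. ReLU Regression with Massart Noise. *NeurIPS*, 2021.

[10] D. P. Foster and R. V. Vohra. Asymptotic Calibration. *Biometrika* 85(2), 1998.

[11] A. Gollakota, P. Gopalan, A. R. Klivans and K. Stavropoulos. Agnostically Learning Single-Index Models using Omnipredictors. arXiv:2306.10615, 2023.

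[12] V. Gupta, C. Jung, G. Noarov, M. M. Pai and A. Roth. Online Multivalid Learning: Means, Moments, and Prediction Intervals. *ITCS*, 2022.

[13] J. He, D. Zhou, T. Zhang and Q. Gu. Nearly Optimal Algorithms for Linear Contextual Bandits with Adversarial Corruptions. *NeurIPS*, 2022.

[14] L. Hu, K. Tian and C. Yang. Omnipredicting Single-Index Models with Multi-Index Models. arXiv:2411.13083, 2024.

[15] S. Kakade, A. T. Kalai, V. Kanade and O. Shamir. Efficient Learning of Generalized Linear and Single Index Models with Isotonic Regression. *NIPS*, 2011.

[16] A. T. Kalai and R. Sastry. The Isotron Algorithm: High-Dimensional Isotonic Regression. *COLT*, 2009.

[17] M. Kearns. Efficient Noise-Tolerant Learning from Statistical Queries. *Journal of the ACM* 45(6), 1998.

[18] M.-J. Lee. Median Regression for Ordered Discrete Response. *Journal of Econometrics* 51, 1992.

[19] C. F. Manski. Semiparametric Analysis of Discrete Response: Asymptotic Properties of the Maximum Score Estimator. *Journal of Econometrics* 27, 1985.

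[20] A. Nakamura. Learning-Related Complexity of Linear Ranking Functions. Technical Report TCS-TR-A-06-15, Hokkaido University, 2006.

[21] R. Nasser and S. Tiegel. Optimal SQ Lower Bounds for Learning Halfspaces with Massart Noise. *COLT*, 2022.

[22] V. Vovk, A. Takemura and G. Shafer. Defensive Forecasting. *AISTATS*, 2005.

[23] P. Wang, N. Zarifis, I. Diakonikolas and J. Diakonikolas. Robustly Learning Monotone Single-Index Models. arXiv:2508.04670, 2025.
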